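# Complexity of Constraint Satisfaction Reconfiguration under Structural Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint satisfaction reconfiguration (CSR) asks whether two solutions of a constraint satisfaction instance are joined by a sequence of solutions that changes one variable at a time. We classify CSR and its shortest variant on every recursively enumerable class of constraint hypergraphs, when domain size and arity are unrestricted and constraints are given as explicit tables. CSR is either polynomial-time solvable or XL-complete. The shortest variant is polynomial-time solvable, XNLP-complete or XNL-complete. Two linear programs determine which case occurs. We deduce a counterpart of Grohe's theorem for homomorphism reconfiguration from loopless relational structures of arbitrary arity.

We also show that, for each connected hypergraph with at least two vertices, a single exponent $\gamma$ governs the maximum number of frozen solutions, the maximum number of components of the solution graph, and the maximum distance between reconfigurable solutions. Each is $k^{\gamma+o(1)}$ for domain size $k$. CSR can be solved in time $k^{\gamma+\mathsf{tw}+O(1)}$ on a fixed hypergraph of treewidth $\mathsf{tw}$. Under the strong exponential time hypothesis, time $O(k^{\gamma-\varepsilon})$ is impossible on every fixed connected graph with $\gamma>2$.

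## 1 Introduction

A *reconfiguration problem* [18] asks whether one feasible solution of a search problem can be turned into another by small steps that preserve feasibility. For example, one may ask whether a proper coloring of a graph can be turned into another by recoloring single vertices.

Colorings, graph homomorphisms and satisfying truth assignments are all solutions of constraint satisfaction problems (CSPs). The variables of a CSP are the vertices of a hypergraph, and each hyperedge lists the combinations of values that its vertices may take.

Hatanaka, Ito and Zhou [17] studied how the structure of this hypergraph affects reconfiguration. The picture differs sharply from that for satisfiability. Reconfiguration is PSPACE-complete even on paths, so bounded treewidth does not help. On the other hand, they solved it in polynomial time, for any domain size, when there is a vertex cover of bounded size.

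For satisfiability, Grohe's theorem [15] identifies *all* structural restrictions of bounded arity that give tractability. In this paper we prove such a theorem for reconfiguration, with no bound on the arity. It shows that a fractional extension of the vertex cover algorithm accounts for every tractable class of hypergraphs, unless FPT = W[1]. We then look at individual hypergraphs and identify the exponent that controls the length of reconfiguration sequences and, up to treewidth, the running time.

## 2 Problem definition and results

### 2.1 Our problem

An *instance* $I$ consists of a hypergraph $G=(V,E)$, a domain $D$, and a constraint $\mathcal C(X)\subseteq D^X$ for each $X\in E$, given as a table of tuples. We write $n=|V|$, $k=|D|$ and $N=\max_X|\mathcal C(X)|$, and we write $|I|$ for the size of the instance.

A *solution* is a map $f\colon V\to D$ with $f|_X\in\mathcal C(X)$ for all $X\in E$. The *solution graph* joins two solutions if they differ on exactly one vertex. Solutions in the same component are *reconfigurable*. An isolated solution is *frozen*.

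**CSR** asks whether two given solutions are reconfigurable. Its **shortest variant** asks whether their distance is at most an integer $\ell$, given in binary.

Two distinct vertices are *adjacent* if some hyperedge contains both. Connectivity, the vertex cover number $\mathsf{vc}$ and the treewidth $\mathsf{tw}$ refer to the resulting *primal graph*.

In **homomorphism reconfiguration** (HR), we are given relational structures $A$ and $B$ of the same signature and two homomorphisms $A\to B$. We ask whether one can be turned into the other through homomorphisms, changing the image of one element at a time. This is an instance of CSR on the hypergraph $G(A)$ whose hyperedges are the element sets of the tuples of $A$. We call $A$ *loopless* if none of its tuples repeats an element.

### 2.2 Known and related results

For a recursively enumerable class of structures $A$ of bounded arity, Grohe [15] proved that deciding whether $A\to B$ is tractable exactly when the cores have bounded treewidth, assuming FPT ≠ W[1]. For unbounded arity, Marx [19] characterized the fixed-parameter tractable classes of hypergraphs under the exponential time hypothesis.

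Classifications for reconfiguration have mainly restricted the allowed relations. For Boolean relations, there is a dichotomy for CSR [14, 23] and a trichotomy for the shortest variant [20].

On the structural side, Wrochna [24] showed that HR is polynomial-time solvable on trees and PSPACE-complete on cycles. For *fixed* targets and subgraph-closed classes, he identified tree-depth as the boundary of tractability. Hatanaka, Ito and Zhou [17] solved CSR in time $k^{O(\mathsf{vc})}|I|^{O(1)}$, and proved that HR on complete graphs is W[1]-hard when parameterized by $n$. Their algorithm uses the contracted solution graphs of Bonsma [4], for which Bonsma and Paulusma [5] gave dynamic programming rules.

Bodlaender, Groenland and Swennenhuis [3] studied independent set reconfiguration parameterized by the number of tokens. It is XL-complete with no length bound, XNL-complete with a binary bound, and XNLP-complete with a unary bound. Bousquet, Durain, Pierron and Thomassé [6] studied the largest possible distances in that problem. In our terms, both papers concern complete constraint graphs.

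### 2.3 Our contribution

#### Classes of hypergraphs

Let $G$ be connected with $n\ge2$. A *fractional cover* of $S\subseteq V$ gives nonnegative weights to the hyperedges so that each vertex of $S$ lies in hyperedges of total weight at least $1$. We use two parameters.

- $\rho(G)$ is the minimum total weight of a fractional cover of $V$.
- $\mu(G)$ is the minimum total weight of a nonnegative weighting of the hyperedges such that, for every adjacent pair $u,v$, the hyperedges meeting $\{u,v\}$ have total weight at least $1$.

For a general hypergraph, we take the maximum over its components with at least two vertices, or $0$ if there are none. Clearly $\mu\le\rho$.

**Theorem 1.** *Let $\mathcal G$ be a recursively enumerable class of hypergraphs. Then CSR and its shortest variant on $\mathcal G$, parameterized by $n$, have the complexity shown in Table 1. Moreover, distances between reconfigurable solutions are bounded by a polynomial in $|I|$ if and only if $\mu$ is bounded on $\mathcal G$.*

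**Table 1.** Complexity on a class of hypergraphs. The domain is part of the input.

| Class | CSR | Shortest variant |
|---|---|---|
| $\rho$ bounded | P | P |
| $\mu$ bounded, $\rho$ unbounded | P | XNLP-complete |
| $\mu$ unbounded | XL-complete | XNL-complete |

For bounded arity, $\rho$ is bounded exactly when the components have bounded size, and $\mu$ is bounded exactly when they have bounded vertex cover number (Section 3).

#### Classes of structures

A *fold* of a structure $A$ is an endomorphism that moves exactly one element. Repeatedly deleting an element that is moved by a fold produces a structure $A^\circ$ without folds. It is unique up to isomorphism, and it plays the role of the core in Grohe's theorem.

**Theorem 2.** *Let $\mathcal A$ be a recursively enumerable class of loopless structures. If $\mu(G(A^\circ))$ is bounded for $A\in\mathcal A$, then HR with $A\in\mathcal A$ and arbitrary $B$ is in P. Otherwise it is XL-complete when parameterized by the size of $A$. If $\mathcal A$ consists of simple graphs, hardness holds with $B$ a simple graph.*

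#### Lengths and running times

Let $G$ be connected with $n\ge2$. Let $F_G(k)$ be the maximum number of frozen solutions of an instance on $G$ with domain size $k$, and put
$$\gamma(G)=\sup_{k\ge2}\ \log_k F_G(k).$$

**Theorem 3.** *Let $G$ be a connected hypergraph with $n\ge2$. Every solution graph on $G$ with domain size $k\ge2$ has at most $k^{\gamma(G)}$ components, each of diameter $O(n\log k)\cdot k^{\gamma(G)}$. For fixed $G$, each bound is attained up to a factor $k^{o(1)}$.*

**Theorem 4.** *Let $G$ be a connected hypergraph with $n\ge2$.*

1. *CSR on $G$ can be solved in time $|I|^{2\mu(G)+O(1)}$. Given a tree decomposition of width $w$, it can be solved in time $k^{\gamma(G)+w+O(1)}|G|^{O(1)}$.*
2. *Assume the strong exponential time hypothesis, and fix $G$ and $\varepsilon>0$. If $\mu(G)>1$, then CSR on $G$ cannot be solved in time $O(|I|^{\mu(G)-\varepsilon})$. If $G$ is a graph with $\gamma(G)>2$, it cannot be solved in time $O(k^{\gamma(G)-\varepsilon})$.*

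For perfect graphs we show that $\gamma=\mathsf{vc}$. On these graphs, the vertex cover algorithm therefore has the optimal exponent up to an additive constant, under the same hypothesis.

The proof marked (*) is given in the Appendix.

### 2.4 Preliminary

Components of $G$ can be treated independently, and distances add over components. One-vertex components are trivial. In a reduction we work on one component and give all other vertices a single value.

In a connected hypergraph with $n\ge2$, every vertex lies in a hyperedge. We may therefore give each vertex $v$ its own *list* $L(v)$ of values. The lists can be written into the constraints and renamed into a domain of size $\max_v|L(v)|$.

In the *product* of instances on $G$, values are tuples and constraints are imposed coordinatewise. List sizes and table sizes multiply, and a tuple of frozen solutions is frozen. Hence $F_G$ is supermultiplicative. It is also nondecreasing, so $F_G(k)=k^{\gamma(G)-o(1)}$.

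A map $h\colon S\to D$ is *consistent* if $h|_{X\cap S}$ extends to a tuple of $\mathcal C(X)$ for every $X\in E$.

**Proposition 5** (Grohe and Marx [16]). *If $S$ has a fractional cover of weight $r$, then there are at most $N^r$ consistent maps on $S$. They can be listed in time $N^r|I|^{O(1)}$.*

For an input $x$ with parameter $\kappa$, the classes XL and XNL allow deterministic and nondeterministic space $f(\kappa)\log|x|$, respectively, for a computable $f$. The class XNLP additionally restricts the nondeterministic machine to time $f(\kappa)|x|^{O(1)}$. Completeness refers to parameterized reductions that use space $f(\kappa)+O(\log|x|)$; see [2, 13]. All three classes contain Clique, so their complete problems are W[1]-hard. As in [15], membership of the input in $\mathcal G$ or $\mathcal A$ is a promise.

The strong exponential time hypothesis (SETH) implies that, for no $\delta>0$, satisfiability of CNF formulas $\varphi$ with $r$ variables can be decided in time $2^{(1-\delta)r}|\varphi|^{O(1)}$.

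## 3 Polynomial-time solvable cases

In this section, $G$ is connected, $n\ge2$ and $\mu=\mu(G)$. We first relate $\mu$ to vertex covers.

**Lemma 6.** *In polynomial time one can find a vertex cover $C$ of $G$ that has a fractional cover of weight $2\mu$.*

*Proof.* Solve the linear program that defines $\mu$. Let $C$ consist of the vertices lying in hyperedges of total weight at least $1/2$. Every adjacent pair has a member in $C$, and doubling the weights gives a fractional cover of $C$. ∎

If hyperedges have size at most $r$, this gives $\mathsf{vc}\le2r\mu$. Choosing one hyperedge through each vertex of a minimum vertex cover gives $\mu\le\mathsf{vc}$. Also $n/r\le\rho\le n$. This proves the remark after Table 1.

We now combine the contraction used in [17] with Proposition 5.

**Lemma 7.** *CSR on $G$ can be solved in time $N^{2\mu}|I|^{O(1)}$, and reconfigurable solutions have distance at most $nN^{2\mu}$.*

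*Proof.* Take $C$ from Lemma 6. Each hyperedge has at most one vertex outside $C$. For a consistent map $h$ on $C$ and a vertex $v\notin C$, let $A_v(h)$ be the set of values of $v$ that, together with $h$, satisfy all constraints containing $v$. The solutions extending $h$ form the product $\prod_{v\notin C}A_v(h)$. Any two of them have distance at most $n-|C|$.

Form a graph whose nodes are the consistent maps for which this product is nonempty. Join $h$ and $h'$ if they differ on one vertex and $A_v(h)\cap A_v(h')\ne\emptyset$ for all $v\notin C$. This is the solution graph with each of the connected products contracted to a node, so it has the same components.

It has at most $N^{2\mu}$ nodes, each with at most $nk$ neighbors, so it can be built and searched in the stated time. A path with $p$ nodes lifts to a reconfiguration sequence of length at most $np$. ∎

For a fixed graph, the same algorithm with a minimum vertex cover runs in time $k^{\mathsf{vc}+O(1)}$.

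The upper bounds in Table 1 now follow.

- If $\rho$ is bounded, we list all solutions of each component by Proposition 5 and compute distances by breadth-first search.
- A solution takes $O(n\log k)$ bits. Hence CSR is in XL, by Reingold's logarithmic-space algorithm for undirected reachability [21].
- Guessing a sequence of length at most $\min(\ell,k^n)$ step by step puts the shortest variant in XNL.
- If $\mu$ is bounded, Lemma 7 puts CSR in P. It also makes the guessed sequence polynomially long, so the shortest variant is in XNLP.

## 4 Storing a computation in frozen solutions

A vertex may jump to any value that its neighbors allow, so a single vertex cannot protect stored information. We use frozen solutions as memory instead. This section shows how to read and rewrite such memory on an arbitrary connected hypergraph.

### 4.1 Convoys

Consider a connected graph with at least two vertices, and order its vertices linearly. A *convoy* in a digraph $K$ places each vertex $v$ at a point $p(v)$ of $K$ so that, for adjacent $u<v$,
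$$p(u)=p(v)\quad\text{or}\quad p(v)\to p(u).$$
A *step* changes the position of one vertex and yields another convoy. A digraph is *graded* if its points have integer levels and every arc raises the level by one.

**Lemma 8.**

1. *If all vertices are at $x$ and $x\to y$, then they can all be moved to $y$ with one step each.*
2. *A sequence of steps stays in one weak component of $K$.*
3. *If $K$ is graded, a step changes the level of the moving vertex by at most one. If it raises the level, it follows an arc.*

*Proof.* For (1), move the vertices in increasing order. For the other statements, let a vertex move from $x$ to $x'$ while one of its neighbors is at $y$. Either each of $x,x'$ is $y$ or an out-neighbor of $y$, or each is $y$ or an in-neighbor of $y$. Both statements follow. ∎

### 4.2 Programs

Let $G$ be connected with $n\ge2$. A *register* is an instance $J$ on $G$ together with a nonempty set $F$ of frozen solutions, called its *contents*.

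A *program* with registers $(J_1,F_1),\dots,(J_m,F_m)$ is a directed multigraph, with loops allowed. Its nodes are *states* and its arcs are *instructions*. Each instruction has a label $(j,a,a')$ with $a,a'\in F_j$. The *size* of a program is its number of states and instructions.

A *configuration* consists of a state and one content for each register. An instruction labeled $(j,a,a')$ can be applied at its tail state if register $j$ contains $a$. It moves to its head state and replaces $a$ by $a'$. This defines the directed *configuration graph*.

**Lemma 9** (Simulation). *For a program of size $P$, there is an instance on $G$ with a solution $f_c$ for each configuration $c$, such that the following hold.*

1. *$f_c$ and $f_{c'}$ are reconfigurable if and only if $c$ and $c'$ lie in the same weak component of the configuration graph.*
2. *Suppose that the configuration graph is graded by $\lambda$. Then every sequence from $f_c$ to $f_{c'}$ has length at least $n(2n+1)(\lambda(c')-\lambda(c))$. This length is attained if and only if there is a directed path from $c$ to $c'$.*
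3. *The list of $v$ has size $O(nP)\prod_i|L_i(v)|$, and the table of $X$ has size $O(n^2P)\prod_i|\mathcal C_i(X)|$, where $L_i$ and $\mathcal C_i$ belong to $J_i$.*

*Proof.* **Construction.** Let $K$ be the digraph obtained from the program by replacing each instruction with a directed path that has interior points $1,\dots,2n$. The arc from point $n$ to point $n+1$ is its *middle arc*. It separates the interior points into two halves.

A value of $v$ is a tuple $(x;r_1,\dots,r_m)$, where $x$ is a point of $K$ and $r_i\in L_i(v)$. If $x$ is interior to an instruction $(j,a,a')$, we require $r_j=a(v)$ in the first half and $r_j=a'(v)$ in the second half.

A tuple of values on a hyperedge $X$ is allowed if:

- its points satisfy the convoy condition; and
- for each $i$, its $i$-th coordinates satisfy $\mathcal C_i(X)$, except that we omit this condition when its points include both ends of the middle arc of an instruction on register $i$.

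For $c=(q,a_1,\dots,a_m)$, put $f_c(v)=(q;a_1(v),\dots,a_m(v))$.

The underlying graph of $K$ has no cycle of length less than five. So the vertices of $X$ occupy either one point or the two ends of an arc, with an initial segment of $X$ at the head. There are $O(n^2P)$ such patterns. When a condition is omitted, the corresponding coordinates are determined by the points. This proves (3).

**From the program to sequences.** To apply an instruction, move all vertices along its $2n+1$ arcs by Lemma 8(1). Each vertex changes its $j$-th coordinate when it crosses the middle arc. A hyperedge that lies entirely on one side of this arc sees a restriction of $a$ or of $a'$. For the other hyperedges, the condition on register $j$ is omitted. Thus all intermediate maps are solutions, and the instruction takes $n(2n+1)$ steps. These steps can also be reversed.

**From sequences to the program.** Define a digraph $\widehat K$ on $V(K)\times F_1\times\dots\times F_m$. An arc of $K$ that is not a middle arc lifts to all tuples of contents and leaves them unchanged. The middle arc of an instruction $(j,a,a')$ lifts only to tuples whose $j$-th entry is $a$, and changes that entry to $a'$.

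Thus $\widehat K$ is the subdivided configuration graph with some pendant paths attached. A grading $\lambda$ extends to $\widehat K$ after multiplication by $2n+1$. We show that every reconfiguration sequence starting at $f_c$ gives a sequence of convoys in $\widehat K$.

Call register $j$ *busy* in a solution if all vertices are interior to one and the same instruction on register $j$. Since $G$ is connected, the points of any two vertices have distance at most $n-1$. Hence a condition can be omitted only for a busy register. If register $i$ is not busy, the $i$-th coordinates therefore form a solution of $J_i$.

We define the content of register $i$ *seen by* a vertex $w$. If the register is not busy, it is this solution of $J_i$. If it is busy with an instruction $(i,a,a')$, it is $a$ or $a'$, according to the half that contains $w$.

We claim, by induction along the sequence, that all seen contents lie in $F_i$, and that a step at $v$ does not change what any $w\ne v$ sees. There are three cases.

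- Register $i$ is busy neither before nor after the step. The two solutions of $J_i$ differ on at most one vertex, and the first is frozen. So they are equal.
- It is busy both before and after the step. Since $w$ has not moved, the instruction and the half containing $w$ are unchanged.
- It is busy in exactly one of the two solutions, with an instruction $(i,a,a')$. In the other solution, $v$ is not interior to that instruction. So a neighbor of $v$ is at interior point $1$ or $2n$; by symmetry, say at point $1$. In the busy solution, all vertices are then at points $1,\dots,n$ and see $a$. In the other solution, the $i$-th coordinates form a solution of $J_i$ that agrees with $a$ outside $v$. Since $a$ is frozen, this solution equals $a$.

Now place each vertex at the point of $\widehat K$ given by its point of $K$ and the contents it sees. Adjacent vertices see the same contents unless they occupy the two ends of a middle arc. In that case, they see $a$ and $a'$ in the busy register and agree on the others. So we obtain a convoy in $\widehat K$. By the claim, a step at $v$ moves no other vertex of this convoy.

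Lemma 8(2) now gives (1). By Lemma 8(3), each vertex needs at least $(2n+1)(\lambda(c')-\lambda(c))$ steps. If equality holds, it follows a directed path from $c$ to $c'$. This gives (2). ∎

### 4.3 Bits and clocks

We next explain why $\mu$ measures the available memory.

**Lemma 10.** *For every integer $b\ge1$, there is a family of at least $b\mu(G)-n^2$ registers, each with two contents, such that $\prod_i|\mathcal C_i(X)|\le2^b$ for all $X$ and $\prod_i|L_i(v)|\le2^b$ for all $v$.*

*Proof.* For adjacent $u,v$, define a register as follows. Give $u$ and $v$ the list $\{0,1\}$, and give all other vertices the list $\{0\}$. Require $u$ and $v$ to be equal in every hyperedge containing both. There are two solutions, and both are frozen. The table of $X$ has two tuples if $X$ meets $\{u,v\}$, and one otherwise.

By linear programming duality, there are weights $z_{uv}\ge0$ on the adjacent pairs, with total $\mu(G)$, such that the pairs meeting any one hyperedge have total weight at most $1$. Take $\lfloor bz_{uv}\rfloor$ copies of the register for each pair. ∎

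**Lemma 11.** *Let $\Pi$ be a program of size $P$. Add $t\ge1$ registers with $\beta\ge2$ contents each, and read them as the digits of a counter $z\in\{0,\dots,\beta^t-1\}$. There is a program of size $O(t\beta P)$, whose states include those of $\Pi$ and whose configuration graph is graded, such that for all configurations $c,c'$ of $\Pi$:*

- *$(c,z)$ has level $(t+1)z$; and*
- *there is a directed path from $(c,0)$ to $(c',z)$ if and only if $\Pi$ has a directed walk of length $z$ from $c$ to $c'$.*

*Proof.* For each state $q$, add states $(q,i,e)$ with $0\le i<t$ and carry $e\in\{0,1\}$. Redirect every instruction entering $q$ to $(q,0,1)$. From $(q,i,e)$, add $e$ to digit $i$ and go to $(q,i+1,e')$, where $e'$ is the new carry. Identify $(q,t,0)$ with $q$, and omit the instructions that would overflow.

Each instruction of $\Pi$ is now followed by one increment of the counter. Give a configuration with state $(q,i,e)$ and counter $z$ the level
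$$(t+1)(z+e\beta^i)-(t-i).$$
The quantity $z+e\beta^i$ is constant during an increment, so every instruction raises the level by one. ∎

In particular, let $\Pi$ be a single loop acting on a register with one content. Lemmas 9 and 11 then give two reconfigurable solutions at distance at least $\beta^t-1$. We call the resulting instance the *counter instance*.

## 5 Hardness for classes with unbounded parameters

In this section we complete the proof of Theorem 1.

### 5.1 Unbounded $\mu$

**Lemma 12.** *If $\mathcal G$ is recursively enumerable and $\mu$ is unbounded on $\mathcal G$, then CSR on $\mathcal G$ is XL-hard and its shortest variant is XNL-hard.*

*Proof.* Consider a Turing machine with read-only input $x$ and a binary work tape of $s\lceil\log|x|\rceil$ cells, where $s$ is computable from the parameter $\kappa$. We may assume that there is a unique accepting configuration and that it has no successor.

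Regard each work cell as a register with two contents. The machine then becomes a program whose states record the machine state and both head positions. Its size is $f(\kappa)|x|^{O(1)}$.

Enumerate $\mathcal G$ until a member has a component $G$ with $\mu(G)\ge s$. This search depends only on $\kappa$. Lemma 10 with $b=\lceil\log|x|\rceil+n^2$ provides enough registers, and Lemma 9 gives an instance of size $f(\kappa)|x|^{O(1)}$. A tuple in a table is specified by a pattern of points and at most $b$ bits. So the instance can be written using space $f(\kappa)+O(\log|x|)$.

If the machine is deterministic, each configuration has at most one successor. The initial and accepting configurations are then weakly connected exactly when the machine accepts. Lemma 9(1) gives XL-hardness.

If the machine is nondeterministic, first add a loop that lets the accepting configuration wait. Then apply Lemma 11 with $\beta=2$ and the least $t$ for which $2^{t-1}$ is at least the number of configurations. The total number of bits is at most $s'\lceil\log|x|\rceil$, with $s'$ computable from $\kappa$, and we choose $G$ with $\mu(G)\ge s'$.

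Start at the initial configuration with counter $0$, and end at the accepting configuration with counter $2^{t-1}$. Set
$$\ell=n(2n+1)(t+1)\,2^{t-1}.$$
In binary this is a short number followed by $t-1$ zeros, so it can be written within the space bound. By Lemma 9(2), a sequence of length at most $\ell$ exists exactly when the machine accepts. ∎

For fixed $G$, build the counter instance from the registers of Lemma 10. It has size $2^b\,b^{O(1)}$, and it contains reconfigurable solutions at distance $\Omega(2^{b\mu(G)})=|I|^{\mu(G)-o(1)}$. Together with Lemma 7, this proves the last sentence of Theorem 1.

### 5.2 Bounded $\mu$ and unbounded $\rho$

Here we use a different kind of memory. A vertex keeps its value because the length bound leaves it no spare step.

**Lemma 13.** *If $\mathcal G$ is recursively enumerable, $\mu$ is bounded on $\mathcal G$ and $\rho$ is not, then the shortest variant on $\mathcal G$ is XNLP-hard.*

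*Proof.* We reduce from the following problem with parameter $w$. Given variables $x_1,\dots,x_m$ and binary relations $R_{ij}$ for all $0<j-i<w$, decide whether some assignment satisfies $(x_i,x_j)\in R_{ij}$ for all these pairs. This problem is XNLP-hard. Indeed, it contains the XNLP-complete Chained Multicolored Clique problem [2], which asks for one vertex of each of $\kappa$ colors in each of a sequence of blocks, so that the vertices chosen in any two consecutive blocks form a clique. We may assume $m\ge w\ge2$.

**Choosing the hypergraph.** Let $c$ be an integer bound on $\mu$. Enumerate $\mathcal G$ to find a component $G$ with $\rho(G)\ge w+4c$, and take $C$ from Lemma 6. Since $\rho(G)\le2c+|V\setminus C|$, we have $|V\setminus C|\ge w+2c$.

The primal graph induced on $C$ has at most $2c$ components, because no hyperedge meets two of them and $C$ has a fractional cover of weight at most $2c$. The set $V\setminus C$ is independent and $G$ is connected. Hence we can add at most $2c$ vertices to $C$ and obtain a connected set $W$ with $|W|\ge2$.

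Choose vertices $u_0,\dots,u_{w-1}$ outside $W$, and fix a neighbor in $W$ for each. No hyperedge contains two of them. All other vertices outside $W$ receive a single value.

**Construction.** List the $p$ constrained pairs $(i,j)$ in order of nondecreasing $j$. Let $K$ be a graded digraph with levels $0,\dots,2p$ and all arcs between consecutive levels. Each even level has one point. The odd level that belongs to $(i,j)$ has a point $(i,j,a,b)$ for each $(a,b)\in R_{ij}$. We require the vertices of $W$ to form a convoy in $K$.

The vertex $u_{i\bmod w}$ is *responsible* for $x_i$. Its values are $\bot$ and the pairs $(i,a)$, where it is responsible for $x_i$ and $a$ is a value of $x_i$. Whenever the fixed neighbor of such a vertex is at a point $(i,j,a,b)$, we require that vertex to hold $(i,a)$ if it is responsible for $x_i$, and $(j,b)$ if it is responsible for $x_j$.

Within a hyperedge, the convoy occupies one point or one arc. So the tables have polynomial size and can be written within the space bound.

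In the initial and target solutions, all of $W$ is at level $0$ and at level $2p$, respectively, and every $u_i$ holds $\bot$. Set
$$\ell=2p|W|+m+w.$$

**Correctness.** Suppose that $(a_1,\dots,a_m)$ is a satisfying assignment. First load $(1,a_1)$ into the responsible vertex. Move $W$ through the points $(i,j,a_i,a_j)$ in order. At the even level just before the first pair with second index $j$, load $(j,a_j)$. This overwrites at most the value of $x_{j-w}$, which is no longer needed. Finally, reset every $u_i$ to $\bot$. This takes exactly $\ell$ steps.

Conversely, by Lemma 8(3), each vertex of $W$ visits every level and takes at least $2p$ steps. Consequently, for each $i$, the responsible vertex holds some value $(i,a)$ at some time. Including their returns to $\bot$, the vertices $u_0,\dots,u_{w-1}$ take at least $m+w$ steps.

In a sequence of length at most $\ell$, all these bounds are tight. So exactly one value $(i,a_i)$ is used for each $i$, and the vertices of $W$ move only forward.

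If $u<v$ are adjacent in $W$ and $v$ moves forward to a point, the convoy condition before and after the step forces $u$ to be at that point. Since $W$ is connected, all its vertices visit the same points. Each visited point $(i,j,a,b)$ therefore has $a=a_i$ and $b=a_j$. Thus $(a_i,a_j)\in R_{ij}$ for every constrained pair. ∎

## 6 Homomorphism reconfiguration

In this section we prove Theorem 2. Folds are a standard tool for spaces of homomorphisms [7, 8]. We include the short argument that we need.

**Lemma 14.** *Let $A$ be loopless, and let $r$ be a fold that moves $v$ to $u$. Two homomorphisms $A\to B$ are reconfigurable if and only if their restrictions to $A-v$ are.*

*Proof.* A sequence on $A$ restricts to a sequence on $A-v$.

For the converse, extend each homomorphism $h$ in a sequence on $A-v$ to $h\circ r$. The first and last extensions differ from the given homomorphisms at most on $v$. A step at an element other than $u$ remains a single step.

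A step from $h$ to $h'$ at $u$ becomes two steps: first change $u$, then change $v$. No tuple contains both elements, since its image under $r$ would repeat $u$. The intermediate map therefore agrees with $h\circ r$ on the tuples containing $v$, and with $h'$ on all other tuples. So it is a homomorphism. ∎

The composition of the folds is a retraction $A\to A^\circ$. As an endomorphism of $A$, it is reconfigurable to the identity by Lemma 14. Suppose that two choices of folds give retracts $A_1,A_2$, with retractions $r_1,r_2$. Then $r_1r_2|_{A_1}$ is reconfigurable to the identity of $A_1$. It equals the identity, because $A_1$ has no fold. The same holds with the indices exchanged, so $A_1$ and $A_2$ are isomorphic.

*Proof of Theorem 2.* We can compute $A^\circ$ in polynomial time by repeatedly testing all pairs $u,v$. By Lemma 14, we may replace $A$ with $A^\circ$. This gives a CSR instance on $G(A^\circ)$ whose tables are no larger than the relations of $B$. Section 3 then gives the polynomial-time case and membership in XL.

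For hardness, we reduce from CSR on the recursively enumerable class $\{G(A^\circ):A\in\mathcal A\}$, which is XL-hard by Lemma 12. Given an instance, find a corresponding $A$ by enumeration. We use the product construction familiar from [15].

Let $B$ have universe $V\times D$. For each tuple $(v_1,\dots,v_r)$ in a relation of $A^\circ$ and each $t\in\mathcal C(\{v_1,\dots,v_r\})$, put
$$\bigl((v_1,t(v_1)),\dots,(v_r,t(v_r))\bigr)$$
into the corresponding relation of $B$. If $A$ is a simple graph, then so is $B$.

The first projection $\pi\colon B\to A^\circ$ is a homomorphism. The solutions of the CSR instance correspond exactly to the homomorphisms $h\colon A^\circ\to B$ with $\pi h=\mathrm{id}$. A step changes $\pi h$ on at most one element. Since $A^\circ$ has no fold, no step can leave this set of homomorphisms. Hence the correspondence preserves reconfigurability.

Finally, compose the two given homomorphisms with the retraction $A\to A^\circ$ and apply Lemma 14. ∎

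The loopless assumption cannot simply be dropped. Let $A$ be $K_n$ with a loop at one vertex, so that $A$ folds to a single loop. Let $B$ consist of a simple graph $Y$ and two nonadjacent looped vertices, each joined to all of $Y$. The two constant maps are reconfigurable exactly when $Y$ contains $K_{n-1}$.

## 7 Length of reconfiguration sequences

In this section we prove Theorem 3. Write $\gamma=\gamma(G)$. Section 4 turns many frozen solutions into a long shortest sequence. We now show the converse.

A *ranking* gives each vertex a linear order of the domain. In a solution, a value is *available* to $v$ if assigning it to $v$ gives a solution. A solution is a *local minimum* if every vertex holds its lowest available value.

**Lemma 15.** *For every ranking, there are at most $k^\gamma$ local minima.*

*Proof.* Let $M$ be the number of local minima, and number the values of each vertex $1,\dots,k$ by rank. Consider the product of $m$ copies of the instance.

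For an $m$-tuple of local minima, record for each vertex the sum of the ranks of its $m$ values. There are at most $(mk)^n$ possible records. So some record is shared by at least $M^m/(mk)^n$ tuples. Restrict the list of each vertex to the vectors with its recorded sum.

All these tuples are now frozen. Indeed, any available vector has rank at least that of the current vector in every coordinate. It has the same sum, so it is the current vector. Therefore
$$M^m/(mk)^n\le F_G(k^m)\le k^{m\gamma}.$$
Take $m$-th roots and let $m\to\infty$. ∎

**Lemma 16.** *Fix a solution and choose a uniformly random ranking. The expected distance from this solution to a local minimum is at most $n(1+\ln k)$.*

*Proof.* Generate the ranking by giving each vertex–value pair an independent uniform weight in $[0,1]$. Inspect the vertices cyclically, and move each inspected vertex to its available value of least weight. Stop when a full round makes no change. We are then at a local minimum.

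Reveal weights only when they are needed. On inspecting $v$, reveal the unknown weights of its available values one at a time. The next pair to be revealed depends only on weights already revealed. Hence the weights of $v$, in order of revelation and completed at the end by the unrevealed ones, are $k$ independent uniform numbers.

The current value of a vertex is always available to it. By induction, after each inspection $v$ holds the value of least weight revealed for it so far. So each move of $v$ corresponds to a new running minimum in its sequence of weights. The $i$-th term is a running minimum with probability $1/i$. Thus $v$ moves at most $\sum_{i\le k}1/i\le1+\ln k$ times in expectation. ∎

*Proof of Theorem 3.* Each component contains a local minimum, namely a solution of least total rank. By Lemma 15, there are at most $k^\gamma$ components. Frozen solutions are components, so $F_G(k)=k^{\gamma-o(1)}$ shows that this bound is attained.

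Now take a shortest sequence of length $L$, and put $R=2n(1+\ln k)$. By Lemma 16 and Markov's inequality, each of its solutions is within distance $R$ of a local minimum with probability at least $1/2$. So there is a ranking for which at least $(L+1)/2$ of its solutions have this property.

Since the sequence is shortest, one local minimum is within distance $R$ of at most $2R+1$ of its solutions. Lemma 15 gives
$$L+1\le2(2R+1)\,k^\gamma.$$

For the lower bound, fix $0<\varepsilon<\gamma$ and an instance with domain size $k_0$ and $\beta\ge k_0^{\gamma-\varepsilon}$ frozen solutions. Use $t$ copies of it as the digits of the counter instance. By Lemma 9, the domain size is $O(t\,k_0^t)$, and two reconfigurable solutions have distance at least $\beta^t-1$. Taking the largest $t$ that fits in domain size $k$ gives distance at least $k^{\gamma-\varepsilon-o(1)}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

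We next compare $\gamma$ with a parameter from network coding. The *guessing number* $\mathsf{gn}(G)$ of a graph [22, 12] is the supremum of $\log_k|S|$ over all $k\ge2$ and all sets $S\subseteq\{1,\dots,k\}^V$ in which the value of each vertex is a function of the values of its neighbors. Let $\theta^*(G)$ be the fractional clique cover number.

**Proposition 17** (*). *For every connected graph $G$ with $n\ge2$,*
$$n-\theta^*(G)\le\gamma(G)\le\mathsf{gn}(G)\le\mathsf{vc}(G).$$
*In particular, $\gamma=\mathsf{vc}$ for perfect graphs, and $\gamma(C_n)=n/2$ for odd $n\ge5$.*

## 8 Boundary of time complexity

In this section we prove Theorem 4.

### 8.1 Algorithms

The first running time follows from Lemma 7. For the second, we use the dynamic programming rules of Bonsma and Paulusma [5]. Our contribution is the bound on the size of their tables, which comes from Theorem 3.

Make the tree decomposition nice, with empty root and leaf bags. For a node $t$ of the decomposition, let $S_t$ be its bag and $V_t$ the union of the bags in its subtree. Consider the maps on $V_t$ that satisfy all constraints contained in $V_t$.

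The *contracted solution graph* $Q_t$ has one node for each component of these maps under steps on $V_t\setminus S_t$. A node is labeled by the common restriction of its maps to $S_t$. Two nodes are adjacent if they contain maps that differ on exactly one vertex, which lies in $S_t$.

At a leaf, $Q_t$ has one node. The other cases are as follows.

- **Introduce $v$.** Every new constraint lies within the bag. The nodes are the pairs $(c,a)$, where $c$ is an old node whose label, extended by $v\mapsto a$, satisfies the new constraints. Join $(c,a)$ to $(c,a')$ for $a\ne a'$. Join $(c,a)$ to $(c',a)$ whenever $cc'$ is an old edge.
- **Forget $v$.** Contract all edges that change $v$, remove $v$ from the labels, and merge parallel edges.
- **Join.** Given the values on the bag, the two sides are independent. The nodes are the pairs $(c_1,c_2)$ with equal labels. Two such pairs are adjacent exactly when both coordinates are adjacent.

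We keep track of the nodes containing the two given solutions. The solutions are reconfigurable exactly when these nodes coincide at the root.

We claim that each label $h$ occurs on at most $k^\gamma$ nodes. Fix the bag to $h$, fix the vertices outside $V_t$ to arbitrary values, and relax all constraints not contained in $V_t$. This is an instance on $G$ whose components are the nodes labeled $h$. So Theorem 3 applies.

Next, let the labels $h$ and $h'$ differ only on $v$. In the preceding instance, additionally require each tuple on a hyperedge $X\subseteq V_t$ containing $v$ to satisfy the original constraint when $v$ is changed to $h'(v)$. This is again an instance on $G$. Each of its components lies in one node labeled $h$ and, after the change at $v$, in one node labeled $h'$. Every edge between these labels arises in this way. So there are at most $k^\gamma$ such edges.

Thus $Q_t$ has $O(wk^{\gamma+w+2})$ nodes and edges. After sorting by labels, each operation takes time proportional to its input and output sizes, up to a factor $(k|G|)^{O(1)}$. This proves Theorem 4(1). The algorithm does not need to know $\gamma$. ∎

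This algorithm can be much faster than the vertex cover algorithm. Take $m$ disjoint five-cycles, and join a new vertex to one vertex of each. Then $\mathsf{vc}=3m$ and $\mathsf{tw}=2$. Fixing the value of the new vertex leaves $m$ independent instances on $C_5$, so $\gamma\le5m/2+1$.

### 8.2 Lower bounds

Let $\varphi$ be a CNF formula with $r$ variables and $M$ clauses. Distribute its variables over registers, so that a content of a register is a truth assignment to its variables.

Define a program with states $q_0,\dots,q_M$. At $q_0$ and $q_M$, loops allow any single register to be changed arbitrarily. From $q_{i-1}$ to $q_i$, there is an instruction $(j,a,a)$ whenever content $a$ of register $j$ satisfies clause $i$.

Consider the configurations at $q_0$ and $q_M$ in which all variables are false. If $\varphi$ is satisfiable, they are connected. Conversely, consider an undirected walk between them, from its last visit to $q_0$ before first reaching $q_M$. Until it reaches $q_M$, the contents do not change and every clause is checked. So $\varphi$ is satisfiable. Lemma 9(1) turns this program into an equivalent CSR instance.

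For the first bound, use Lemma 10 with $b=\lceil(r+n^2)/\mu\rceil$. The instance has size $2^{r/\mu}|\varphi|^{O(1)}$ and can be built in that time. We may assume $\mu-\varepsilon\ge1$. An algorithm with running time $O(|I|^{\mu-\varepsilon})$ would then decide satisfiability in time $2^{(1-\varepsilon/\mu)r}|\varphi|^{O(1)}$, contradicting SETH.

For the second bound, we may assume $\gamma-\varepsilon\ge2$. Since $F_G(k)=k^{\gamma-o(1)}$, there is a fixed register with domain size $k_0$ and $2^t$ contents, where $t\ge(\gamma-\varepsilon/2)\log_2k_0$. Use $\lceil r/t\rceil$ copies. The domain size is then
$$k\le2^{r/(\gamma-\varepsilon/2)}|\varphi|^{O(1)}.$$
Since $G$ is a graph, the instance can be built in time $k^2|\varphi|^{O(1)}$. An algorithm with running time $O(k^{\gamma-\varepsilon})$ again contradicts SETH. This proves Theorem 4(2). ∎

## 9 Conclusion

We classified CSR and its shortest variant on all recursively enumerable classes of hypergraphs, for unrestricted domains and explicit constraints. We also classified HR on all recursively enumerable classes of loopless structures. For an individual connected hypergraph, the number of frozen solutions determines the exponent of the largest distances. For graphs, under SETH, it also determines the exponent of the running time up to an additive term $\mathsf{tw}+O(1)$.

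We leave two questions open. The first is whether $\gamma(G)$ equals the guessing number for every connected graph. The second is to classify the shortest variant of HR. Folds do not preserve distances, so Theorem 2 does not extend to it directly.

## A Proof of Proposition 17

The values available to $v$ depend only on the values of its neighbors. So two frozen solutions that agree on the neighbors of $v$ also agree on $v$. This gives $\gamma\le\mathsf{gn}$. In any set allowed by the definition of $\mathsf{gn}$, the values on a vertex cover determine all other values. This gives $\mathsf{gn}\le\mathsf{vc}$.

For the lower bound, we implement the fractional clique strategy of Christofides and Markström [12] with binary constraints. We use the idea behind Behrend's construction [1], which also underlies the long reconfiguration sequences in [6].

First consider $K_t$ with $t\ge2$. Let the domain be $\{-tM,\dots,tM\}^d$. At least $M^{d(t-1)}$ tuples $(x_1,\dots,x_t)$ of such vectors have sum zero. For fixed $t$ and $M$, the number of possible Gram matrices $(\langle x_i,x_j\rangle)_{i,j}$ is polynomial in $d$. Choose the most frequent one among the zero-sum tuples.

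On each edge $ij$, require $\|x_i\|^2$, $\|x_j\|^2$ and $\langle x_i,x_j\rangle$ to agree with this matrix. Every solution then satisfies $\|\sum_i x_i\|^2=0$. So no two solutions differ on exactly one vertex, and all solutions are frozen. Letting $d\to\infty$ gives
$$\gamma(K_t)\ge(t-1)\frac{\log M}{\log(2tM+1)}.$$
Letting $M\to\infty$ gives $\gamma(K_t)\ge t-1$.

Now take an optimal fractional clique cover $(w_Q)$ of $G$. By moving weight to subcliques, we may assume that every vertex is covered with weight exactly $1$. For each clique $Q$ of positive weight, take an instance on $Q$ with domain size $\lfloor k^{w_Q}\rfloor$ and $k^{w_Q(|Q|-1)-o(1)}$ frozen solutions. Give the vertices outside $Q$ a single value. If $|Q|=1$, give its vertex a single value too.

The product of these instances has lists of size at most $k$. Its number of frozen solutions is at least
$$k^{\sum_Qw_Q(|Q|-1)-o(1)}=k^{\,n-\theta^*(G)-o(1)}.$$

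For a perfect graph, $\theta^*$ equals the independence number, so $n-\theta^*=\mathsf{vc}$. For odd $n\ge5$, we have $\theta^*(C_n)=n/2$, and $\mathsf{gn}(C_n)=n/2$ by [12]. ∎
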